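# Sixth-Power Nuisance Rates for Stochastic Gradient Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a risk depends on an estimated nuisance parameter, stochastic gradient descent on a Neyman orthogonal loss has a mean squared error proportional to the fourth power of the nuisance error. We show that the same orthogonality condition supports the sixth power, given one more derivative in the nuisance. More generally, orthogonality of order $q$ supports the power $4q+2$ in place of the known $2q+2$. These rates hold in finite samples when the nuisance error is bounded in a reproducing kernel Hilbert space, and in the limit without that condition. They are attained by a one-pass algorithm whose gradient is the average payoff of a zero-sum game between two corrections of the nuisance estimate. The algorithm needs no loss for the nuisance and no invertible nuisance Hessian. Matching lower bounds show that the exponents are optimal, even for polynomial losses.

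## 1 Introduction

Many estimation problems in machine learning and causal inference ask for

$$
\theta_\star=\arg\min_{\theta\in\Theta}L(\theta,g_0),\qquad L(\theta,g)=\mathbb E_{Z\sim\mathbb P}[\ell(\theta,g;Z)],
$$

where $\Theta\subseteq\mathbb R^d$ and $g_0$ is an unknown nuisance parameter. The learner receives a pilot estimate $\hat g$ and an independent stream $Z_1,Z_2,\dots$ drawn from $\mathbb P$.

Yu, Mehta, Luedtke and Harchaoui (2025) analyzed stochastic gradient descent (SGD) with $\hat g$ substituted for $g_0$. For a $\mu$-strongly convex, Neyman orthogonal risk and learning rate $\eta$, their Theorem 1 gives

$$
\mathbb E\|\theta^{(n)}-\theta_\star\|^2\lesssim(1-\mu\eta/2)^n+\|\hat g-g_0\|_{\mathcal G}^4+\eta. \tag{1}
$$

Their Theorem 3 treats non-orthogonal losses using an estimate $\hat\Gamma$ of an orthogonalizing operator $\Gamma_0$. It has the additional term $\|\hat g-g_0\|_{\mathcal G}^2\|\hat\Gamma-\Gamma_0\|^2$.

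The fourth power is the origin of the usual requirement that nuisances be estimated at rate $n^{-1/4}$. The general methods for going beyond it build a new score that is orthogonal to higher order. They rely on inverting the equations that identify the nuisance. We ask what can be achieved from the orthogonality that the loss already has.

Orthogonality says that $g_0$ is a critical point of each coordinate of $g\mapsto\nabla_\theta L(\theta_\star,g)$. This condition need not determine $g_0$, but it nearly determines the *value* of the gradient. Indeed, by the trapezoid rule, the values of a three times differentiable function at two critical points at distance $\epsilon$ differ by $O(\epsilon^3)$.

The difficulty is to compute that value from noisy data. The critical point is typically a saddle, and its Hessian may be singular. We express the value as that of a convex-concave game, which stochastic gradients can solve however badly the Hessian is conditioned.

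**Contributions.** We introduce zero-sum SGD and prove the mean squared error bounds below, each up to an additive $O(1/n)$. Here $\epsilon$ and $\epsilon_g$ are nuisance errors, and $\epsilon_\gamma$ is the error of the orthogonalizing operator. In the first three rows, the pilot error lies in a ball of a Hilbert space chosen by the user. In the last row it is only within distance $a\le\epsilon$ of that ball, which is always true with $a=\epsilon$.

| Setting | Previous bound | This paper |
|---|---|---|
| Orthogonal loss | $\epsilon^4$ (Yu et al., Thm. 1) | $\epsilon^6$ |
| Orthogonalized oracle | $\epsilon_g^4+\epsilon_g^2\epsilon_\gamma^2$ (Yu et al., Thm. 3) | $\epsilon_g^6+\epsilon_g^4\epsilon_\gamma^2$ |
| Orthogonality of order $q$ | $\epsilon^{2q+2}$ (Mackey et al., 2018; Bonhomme et al., 2026) | $\epsilon^{4q+2}$ |
| Orthogonal loss, arbitrary pilot | $\epsilon^4$ (Yu et al., Thm. 1) | $\epsilon^6+a^2\epsilon^2$ |

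We prove a matching lower bound for every entry of the last column. In the first row, a nuisance rate of $n^{-1/6}$ therefore gives the parametric rate, and no slower one does.

Section 2 describes the setting. Section 3 presents the algorithm and its guarantees, and Section 4 discusses related work. All proofs are in the Appendix.

## 2 Orthogonal Statistical Learning

Let $W$ be a component of $Z$. We consider gradient oracles $S(\theta,g(W);Z)\in\mathbb R^d$ that depend on the nuisance through its value $v=g(W)\in\mathbb R^l$. The main case is $S=\nabla_\theta\ell$. Examples 1–4 of Yu et al. have this form, and finite-dimensional nuisances correspond to constant functions. We write $S(\theta,g)=\mathbb E[S(\theta,g(W);Z)]$.

**Example 1** (Conditional average treatment effect). Let $Z=(W,U,Y)$, with covariates $W\in\mathbb R^d$ and a binary treatment $U$. The nuisance $v=(v_0,v_1,v_2)$ consists of the two outcome regressions and the propensity score. The best linear approximation of the treatment effect has the oracle

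$$
S=W\Big(\langle\theta,W\rangle-v_1+v_0-\frac{U(Y-v_1)}{v_2}+\frac{(1-U)(Y-v_0)}{1-v_2}\Big).
$$

In the next example, the nuisance is defined by an ill-posed equation.

**Example 2** (Nonlinear instrumental regression). Let $W=(X,V)$ and suppose that $\mathbb E[Y-\psi(g_0(X))\mid V]=0$ for a known link $\psi$. The target is the best linear approximation of $g_0(X)$. If some $\gamma_0$ satisfies $\psi'(g_0(X))\,\mathbb E[\gamma_0(V)\mid X]=X$, an orthogonal oracle with nuisance $(g,\gamma)$ is

$$
S=X\big(\langle\theta,X\rangle-g(X)\big)-\gamma(V)\big(Y-\psi(g(X))\big).
$$

Its bias contains the term $\frac12\mathbb E[\gamma_0\,\psi''(g_0)(\hat g-g_0)^2]$. Refitting the nuisance need not remove this term: already for a linear link, the minimax rate for $g_0$ can be slower than $n^{-1/4}$ (Chen and Reiss, 2011).

**Neyman Orthogonality.** Fix an integer $q\ge1$ and a smoothness index $s\in(q+1,2q+1]$. The principal case is $q=1$, $s=3$. Let $\mathcal G$ be a linear space of $\mathbb R^l$-valued functions containing $g_0$ and $\hat g$, with

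$$
\|g\|_{\mathcal G}=(\mathbb E|g(W)|^s)^{1/s}<\infty.
$$

Here $|\cdot|$ is the Euclidean norm of a vector or tensor. For a given coordinate of $S$, let $\phi(\theta,v,w)$ be its conditional mean given $W=w$. The symbol $\partial$ denotes differentiation in $v$.

**Definition 1.** The oracle is *Neyman orthogonal of order $q$* if, for every coordinate, every $1\le k\le q$, and all $h_1,\dots,h_k\in\mathcal G$,

$$
\mathbb E\big\langle\partial^k\phi(\theta_\star,g_0(W),W),\;h_1(W)\otimes\cdots\otimes h_k(W)\big\rangle=0.
$$

The left side is the directional derivative $\mathrm D_g^kS(\theta_\star,g_0)[h_1,\dots,h_k]$, taken under the expectation. The case $q=1$ is the condition behind (1). The higher-order notion is due to Mackey et al. (2018).

## 3 Stochastic Gradient Optimization

We first construct a gradient oracle with small nuisance bias and analyze SGD with this oracle. We then treat non-orthogonal losses and give lower bounds.

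**Notation and Assumptions.** Put

$$
m=\lceil s\rceil-1,\qquad p=m-q.
$$

Then $1\le p\le q$ and $2p\le m<s$. In the principal case, $m=2$ and $p=1$. We condition on $\hat g$ throughout. The letter $C$ denotes constants that depend only on $(q,s)$.

**Assumption 1.** The set $\Theta$ is closed and convex, contains $\theta_\star$, and has diameter at most $D$. The following hold for all $\theta\in\Theta$.

(a) *Curvature at the true nuisance.* For some $M\ge\mu>0$,

$$
\langle S(\theta,g_0),\theta-\theta_\star\rangle\ge\max\big\{\mu\|\theta-\theta_\star\|^2,\ \|S(\theta,g_0)\|^2/M\big\}.
$$

(b) *Gradient noise.* We have $\mathbb E\|S(\theta,\hat g(W);Z)-S(\theta,\hat g)\|^2\le K_1+\kappa_1\|\theta-\theta_\star\|^2$.

(c) *Smoothness.* For each coordinate, almost surely, $\phi(\theta,\cdot,W)$ is $m$ times continuously differentiable near the segment $[\hat g(W),g_0(W)]$. On this segment, $\partial^m\phi$ is Hölder with exponent $s-m$ and constant $\beta>0$. At $v=g_0(W)$, we have $|\partial^k\phi|\le\beta$ for $1\le k\le m$, and $\partial^k\phi$ is $\alpha$-Lipschitz in $\theta$ for $1\le k\le q$.

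(d) *Sample derivatives.* For each coordinate and $0\le k\le m$, the symmetric tensor $A_k(Z)=\partial^kS(\theta,\hat g(W);Z)$ exists and satisfies $\mathbb E[A_k\mid W]=\partial^k\phi(\theta,\hat g(W),W)$. For $k\ge1$, we have $\mathbb E|A_k|^2\le K_2$.

**Assumption 2.** The oracle is Neyman orthogonal of order $q$.

Conditions (a) and (b) follow from the assumptions of Yu et al., and we need curvature only at $g_0$. What we add to their setting is pointwise dependence on the nuisance, a bounded $\Theta$, and conditions (c) and (d). We assume nothing about curvature in $g$ or about how $g_0$ is identified.

The user chooses a radius $r\ge0$ and a separable Hilbert space $\mathcal H\subseteq\mathcal G$ with $|h(w)|\le\|h\|_{\mathcal H}$ for all $w$. A reproducing kernel Hilbert space (RKHS) with kernel bounded by one is an example. Let $0\le a\le\epsilon\le1$ be any numbers such that

$$
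\|\hat g-g_0\|_{\mathcal G}\le\epsilon,\qquad \|\hat g+h-g_0\|_{\mathcal G}\le a\quad\text{for some }h\text{ with }\|h\|_{\mathcal H}\le r. \tag{2}
$$

The choice $a=\epsilon$ is always allowed. When the nuisance space of Yu et al. is Euclidean or such an RKHS, their hypothesis that $\hat g$ lies within distance $r$ of $g_0$ gives $a=0$.

**Zero-Sum Gradient Oracle.** Improving (1) requires a different algorithm. For instance, if $S=\theta-v^2+2vZ$ and $\mathbb EZ=g_0$, plug-in SGD targets $\theta_\star+(\hat g-g_0)^2$.

Consider first the principal case, and fix $\theta$ and one coordinate. For two corrections $x,y\in\mathcal H$ of the pilot, form

$$
A_0+\tfrac12\langle A_1,x(W)+y(W)\rangle+\tfrac12\langle A_2,x(W)\otimes y(W)\rangle.
$$

Let $\Delta=g_0-\hat g$. At $\theta_\star$, the mean of this expression is $\frac12\mathrm D_g^2S(\theta_\star,g_0)[x-\Delta,y-\Delta]$ up to cubic terms. Thus either argument removes the quadratic bias by taking the value $\Delta$, whatever the other argument is.

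We let $x$ minimize the expression and $y$ maximize it. The regret bound for $x$ then bounds the average bias from above, and the regret bound for $y$ bounds it from below. Neither correction has to converge to $\Delta$.

In general, the players use tensors. Let $\mathcal K$ be the product of the unit balls of the Hilbert spaces $\mathcal H^{\otimes i}$, $1\le i\le p$, and let $e_wh=h(w)$. For $x=(x_1,\dots,x_p)\in\mathcal K$, set $x_0[w]=1$ and $x_i[w]=r^ie_w^{\otimes i}x_i$. Define the payoff and the penalty by

$$
\Psi(x,y;Z)=\sum_{i,j=0}^pc_{ij}\big\langle A_{i+j}(Z),x_i[W]\otimes y_j[W]\big\rangle,\qquad
\Omega(x;W)=\sum_{i=1}^p|x_i[W]|^{s/i},
$$

where

$$
c_{ij}=\binom pi\binom pj\frac{(m-i-j)!}{m!}.
$$

The payoff is symmetric in $(x,y)$ and affine in each argument. The penalty is convex. It keeps the players at the scale of the actual pilot error, which may be much smaller than $r$.

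Given a batch $Z_1,\dots,Z_B$ and a weight $\lambda>0$, start from $x^{(1)}=y^{(1)}=0$ and iterate

$$
\begin{aligned}
x^{(t+1)}&=\Pi_{\mathcal K}\big[x^{(t)}-\tau\nabla_x\Psi(x^{(t)},y^{(t)};Z_t)-\tau\lambda\nabla\Omega(x^{(t)};W_t)\big],\\
y^{(t+1)}&=\Pi_{\mathcal K}\big[y^{(t)}+\tau\nabla_y\Psi(x^{(t)},y^{(t)};Z_t)-\tau\lambda\nabla\Omega(y^{(t)};W_t)\big].
\end{aligned}
$$

Here $\Pi$ denotes projection, and

$$
\sigma_r=\sqrt{K_2}\sum_{k=1}^{2p}r^k,\qquad \tau=\big(\sigma_r\sqrt B+2s^2\lambda r^s\big)^{-1}.
$$

The oracle returns the average payoff $B^{-1}\sum_t\Psi(x^{(t)},y^{(t)};Z_t)$. Running one game per coordinate on the same batch gives a vector $\hat S_B(\theta)$. For $r=0$, this is the ordinary mini-batch gradient.

The loss is differentiated only at $\hat g$. In an RKHS, each update adds one term to a kernel expansion and each projection is a rescaling, so the tensors in $\mathcal H^{\otimes i}$ need not be formed.

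**Zero-Sum Stochastic Gradient Algorithm.** Using a fresh batch at every step, set

$$
\theta^{(T)}=\Pi_\Theta\big[\theta^{(T-1)}-\eta\,\hat S_{B_T}(\theta^{(T-1)})\big],\qquad\theta^{(0)}\in\Theta. \tag{3}
$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold. For a sufficiently large $C_0\ge1$ depending only on $(q,s)$, let*

$$
\lambda\ge\lambda_0:=\beta+C_0\,\alpha D\Big(1+\frac{\alpha\sqrt d}{\mu}\Big)^{s-1},\qquad 0<\eta\le\frac{\mu}{6(M\mu+\kappa_1)}.
$$

*Define*

$$
b=\lambda\epsilon^s+\lambda(\beta a/\lambda)^{s/(s-q)}.
$$

*With constant batch size $B$, the iterates (3) satisfy*

$$
\mathbb E\|\theta^{(T)}-\theta_\star\|^2\le\Big(1-\frac{\mu\eta}2\Big)^T\|\theta^{(0)}-\theta_\star\|^2+\frac{Cd}{\mu^2}\Big(b^2+\frac{\sigma_r^2}B+\frac{\lambda^2r^{2s}}{B^2}\Big)+\frac{6K_1\eta}{\mu B}.
$$

In the principal case with $a=0$, the nuisance term is $b^2=\lambda^2\|\hat g-g_0\|_{\mathcal G}^6$. The radius $r$ enters only terms that vanish as the batch grows.

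For $r=0$ and $B=1$, the algorithm is projected SGD and does not depend on $\lambda$. Taking $a=\epsilon$ and $\lambda=\lambda_0+\beta/\epsilon$ in the bound recovers (1).

To state rates in the sample size, take $B_T=\lceil(1-\mu\eta/8)^{-T}\rceil$ and let $\hat\theta_n$ be the last iterate completed within $n$ observations. From now on, $\lesssim$ hides factors that depend only on $q,s,d,\eta,r$ and the constants in Assumption 1.

**Corollary 2.** *Under the conditions of Theorem 1, the following hold.*

1. *Bounded pilot error. If $\|\hat g-g_0\|_{\mathcal H}\le r$ and $\lambda=\lambda_0$, then*
$$
\mathbb E\|\hat\theta_n-\theta_\star\|^2\lesssim n^{-1}+\|\hat g-g_0\|_{\mathcal G}^{2s}.
$$

2. *Arbitrary pilot. If $\lambda=\lambda_0+\beta a/\bar\epsilon^{\,s-q}$ with $\bar\epsilon=\max\{\epsilon,n^{-1/(2q)}\}$, then*
$$
\mathbb E\|\hat\theta_n-\theta_\star\|^2\lesssim n^{-1}+\epsilon^{2s}+a^2\epsilon^{2q}.
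$$

3. *Limiting error. If $\mathcal H$ is dense in $\mathcal G$, $\lambda=\lambda_0$, and $r=\log(n+1)$, then for every fixed pilot,*
$$
\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_\star\|^2\le\frac{Cd\lambda_0^2}{\mu^2}\|\hat g-g_0\|_{\mathcal G}^{2s}.
$$

With $s=2q+1$, the exponent is $4q+2$. Parts 1 and 3 do not require knowledge of $\|\hat g-g_0\|_{\mathcal G}$. Part 2 uses bounds on the errors for tuning, and its rate is never worse than the plug-in rate because $a\le\epsilon$. Part 3 lowers the limiting error in (1) without any smoothness of $g_0$ or $\hat g$ as functions of $w$.

**Non-Orthogonal Losses.** Write the orthogonalizing operator of Yu et al. through its Riesz representers $\gamma$. Their orthogonalized oracle is then

$$
S=\nabla_\theta\ell(\theta,g(W);Z)-\gamma(W)^\top\partial\ell(\theta,g(W);Z).
$$

At $\gamma=\gamma_0$ it is orthogonal in $g$ by their Lemma 2. It is orthogonal in $\gamma$ when $\mathrm D_gL(\theta_\star,g_0)=0$. Their monotonicity and Lipschitz conditions give Assumption 1(a) with $\mu=\mu_{\rm no}$ and $M=M_{\rm no}^2/\mu_{\rm no}$.

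We can therefore treat the pair $(g,\gamma)$ as the nuisance. The oracle is affine in $\gamma$, and this yields a sharper bound.

**Theorem 3.** *Let $S$ be affine in $\gamma$ and satisfy Assumptions 1 and 2 for the pair $(g,\gamma)$, with $q=1$ and $s=3$. Let $\phi$ be three times continuously differentiable, with $|\partial^3\phi|\le\beta$ on the segment in Assumption 1(c). Suppose that*

$$
\|(\hat g-g_0,\hat\gamma-\gamma_0)\|_{\mathcal H}\le r,\qquad \alpha r\sqrt d\le c_0\mu,
$$

*where $c_0>0$ is a small absolute constant. Let the $L_3$ errors of $\hat g$ and $\hat\gamma$ be at most $\epsilon_g$ and $\epsilon_\gamma$, both in $(0,1]$.*

*Put $\bar\epsilon_g=\max\{\epsilon_g,n^{-1/2}\}$ and $\omega=\bar\epsilon_g/(\bar\epsilon_g+\epsilon_\gamma)$. Run the algorithm with $\eta$ as in Theorem 1, with $\lambda=\beta/\omega$, and with the norm $|v|_\omega=(|v_g|^2+\omega^2|v_\gamma|^2)^{1/2}$ in the penalty. Then*

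$$
\mathbb E\|\hat\theta_n-\theta_\star\|^2\lesssim n^{-1}+\epsilon_g^6+\epsilon_g^4\epsilon_\gamma^2.
$$

Each nuisance term in Theorem 3 of Yu et al. gains a factor $\epsilon_g^2$. The restriction on $r$ plays the role of their requirement that $\|\hat\Gamma-\Gamma_0\|$ be below a fixed threshold.

**Optimality.** The next result applies to all estimators, including those that store the data and know the loss.

**Theorem 4.** *Fix $q\ge1$ and any $s>q+1$, possibly larger than $2q+1$. For every $n\ge1$ and $0\le a\le\epsilon\le1$, there are a loss and a family of pairs $(\mathbb P,g_0)$ satisfying Assumptions 1 and 2 and condition (2), with constants depending only on $(q,s)$, such that*

$$
\inf_{\hat\theta}\sup_{(\mathbb P,g_0)}\mathbb E|\hat\theta-\theta_\star|^2\ge\frac1C\Big(n^{-1}+\epsilon^{2\min\{s,\,2q+1\}}+\mathbf 1\{q=1\}\,a^2\epsilon^2\Big).
$$

*In the setting of Theorem 3, the corresponding lower bound is $C^{-1}(n^{-1}+\epsilon_g^6+\epsilon_g^4\epsilon_\gamma^2)$.*

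For $a=0$, the minimax exponent is thus $2\min\{s,2q+1\}$. The additional derivatives are necessary for the improvement, and smoothness beyond order $2q+1$ gives nothing further. For ordinary Neyman orthogonality with $s=3$, the minimax rate is $n^{-1}+\epsilon^6+a^2\epsilon^2$ over the whole range of $a$.

## 4 Related Work

The closest optimization results are those of Yu et al. (2025). Their nuisance exponents agree with the full-batch theory of Chernozhukov et al. (2018) and Foster and Syrgkanis (2023). For a score that is orthogonal of order $q$, Mackey et al. (2018) require a nuisance rate of $o(n^{-1/(2q+2)})$, as do Bonhomme et al. (2026). Corollary 2 obtains the parametric rate from the same order of orthogonality at nuisance rate $n^{-1/(4q+2)}$.

Several methods raise the order of orthogonality itself. Bonhomme et al. (2026) and Chetverikov et al. (2026) do so for finite-dimensional nuisances, using an inverse Jacobian or related auxiliary parameters. Higher-order influence functions (Robins et al., 2008) and the estimators of Chernozhukov and Shi (2026) use the regression structure of the nuisance and a projection kernel. When that structure is available and well conditioned, these methods can reach higher powers than ours. Theorem 4 shows that no method can do so under our assumptions alone.

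Structure-agnostic lower bounds (Balakrishnan et al., 2023) show that second-order bias cannot be removed uniformly when only the size of the pilot error is known. This is the endpoint $a=\epsilon$ of our results. It is consistent with part 3 of Corollary 2, where convergence is not uniform over pilots. Gu et al. (2026) improve the double machine learning rate in the partially linear model by separating approximation error from stochastic error.

Our construction draws on several earlier ideas.

- Vermeulen and Vansteelandt (2015) choose nuisance estimates that make the nuisance gradient of a doubly robust score vanish.
- Becker and Rannacher (2001) use the trapezoid rule at stationary points of a Lagrangian to obtain cubic remainders in finite element error estimation.
- For scores that are already affine in each of two nuisances, minimax estimation is developed by Jiang and Huang (2020) and Kallus et al. (2021). Bennett et al. (2022) treat weakly identified nuisances in linear inverse problems.
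- Our payoff is a polar form of the Taylor polynomial (Ramshaw, 1989).
- The regret argument follows Freund and Schapire (1999) and Zinkevich (2003).

To our knowledge, the reduction of a general smooth orthogonal oracle to such a game, the resulting finite-sample rates, and their optimality are new.

**Conclusion.** Neyman orthogonality of order $q$ determines the target to order $2q+1$ in the nuisance error, and a one-pass stochastic gradient method attains this accuracy. The optimal dependence on $a$ for $q\ge2$ remains open, as does the extension to losses that are not differentiable in the nuisance.

## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Becker, R., and Rannacher, R. (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica* 10.

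Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chen, X., and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Chetverikov, D., Sørensen, J. R.-V., and Tsyvinski, A. (2026). Triple/double-debiased Lasso. arXiv:2603.20134.

Foster, D. J., and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics* 51.

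Freund, Y., and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jiang, N., and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design* 6.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

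Vermeulen, K., and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. *Journal of the American Statistical Association* 110.

Yu, F., Mehta, R., Luedtke, A., and Harchaoui, Z. (2025). Stochastic gradients under nuisances. *NeurIPS*. arXiv:2508.20326.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

## A Notation

The following symbols refer to one call of the oracle at a fixed $\theta$. In Lemmas 6 and 7, the symbols $S_0$, $N$ and $R$ denote a single coordinate.

| Symbol | Meaning |
|---|---|
| $\delta$, $\Delta$ | $\theta-\theta_\star$ and $g_0-\hat g$ |
| $S_0$ | The true gradient $S(\theta,g_0)$ |
| $N$ | The centered noise $B^{-1}\sum_tS(\theta,\hat g(W_t);Z_t)-S(\theta,\hat g)$ |
| $R$ | The remainder $\hat S_B(\theta)-S_0-N$ |
| $\bar\Psi(x,y)$, $\bar\Omega(x)$ | The means of $\Psi(x,y;Z)$ and $\Omega(x;W)$ for fixed $x,y$ |

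## B Detailed Examples

Assume that $\Theta$, the data, the pilots and the true nuisances are bounded.

**Example 1.** Assume that $\mathbb E[WW^\top]\succ0$, and that the true and estimated propensity scores are bounded away from zero and one. Then $S(\theta,g_0)=\mathbb E[WW^\top](\theta-\theta_\star)$, which gives Assumption 1(a).

The oracle and each of its derivatives in $v$ are bounded near the segment. This gives (b)–(d), with $\alpha=0$. Orthogonality of order one is verified by Yu et al. (2025, Appendix B).

**Example 2.** Assume that $\mathbb E[XX^\top]\succ0$ and that $\psi$ is three times continuously differentiable. At the true nuisance, the mean oracle is $\mathbb E[XX^\top](\theta-\theta_\star)$. Boundedness again gives (b)–(d), with $s=3$ and $\alpha=0$.

Let $\mathcal G$ consist of pairs $(h_1(X),h_2(V))$. The derivative in such a direction is

$$
\mathbb E\big[(\gamma_0(V)\psi'(g_0(X))-X)h_1(X)\big]-\mathbb E\big[h_2(V)(Y-\psi(g_0(X)))\big].
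$$

The first term vanishes on conditioning on $X$, and the second on conditioning on $V$. Hence Assumption 2 holds with $q=1$. No constant involves the inverse of a conditional expectation operator, apart from the assumed bound on $\gamma_0$.

## C Convergence Proofs for Zero-Sum Stochastic Gradient

### C.1 Overview

**Proof Outline.** The proof has four steps.

1. Re-expand the payoff around the true nuisance.
2. Find a strategy whose mean payoff is close to $S_0$ against every opponent.
3. Use the two regret bounds to transfer this guarantee to the average payoff.
4. Insert the resulting oracle bound into the SGD recursion.

### C.2 Technical Lemmas

Let $\mathcal I$ be the set of triples of nonnegative integers $(i,j,k)\ne(0,0,0)$ with $i\le p$, $j\le p$ and $j+k\le q$.

**Lemma 5** (Polarization). *There are numbers $c_{ijk}$, depending only on $(p,q)$, with the following property. For every polynomial $P$ on $\mathbb R^l$ of degree at most $m$, all $h,\Delta\in\mathbb R^l$, and all tensors $Y_j\in(\mathbb R^l)^{\otimes j}$ with $Y_0=1$,*

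$$
\sum_{i,j=0}^pc_{ij}\langle\partial^{i+j}P(0),h^{\otimes i}\otimes Y_j\rangle
=P(\Delta)+\sum_{(i,j,k)\in\mathcal I}c_{ijk}\big\langle\partial^{i+j+k}P(\Delta),(h-\Delta)^{\otimes i}\otimes Y_j\otimes\Delta^{\otimes k}\big\rangle.
$$

*Proof.* For $v_1,\dots,v_m,z\in\mathbb R^l$, define

$$
F(z)=\sum_{I\subseteq\{1,\dots,m\}}\frac{(m-|I|)!}{m!}\Big\langle\partial^{|I|}P(z),\bigotimes_{i\in I}(v_i-z)\Big\rangle.
$$

Differentiate in $z$. If $|I|<m$, differentiating $\partial^{|I|}P$ produces a term with weight $(m-|I|)!/m!$. The same term arises, with weight $-(m-|I|-1)!/m!$, from each of the $m-|I|$ sets obtained by adding one element to $I$. These contributions cancel. If $|I|=m$, the term vanishes because $\partial^{m+1}P=0$. Thus $F$ is constant.

Take $p$ of the $v_i$ equal to $h$, another $p$ equal to a vector $y$, and the remaining $q-p$ equal to zero. Then $F(0)$ is the left side of the claim with $Y_j=y^{\otimes j}$.

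In $F(\Delta)$, at most $p$ factors come from the first group, and at most $q$ come from the other two groups together. Expanding the powers of $y-\Delta$ gives the right side.

Both sides are affine in $(Y_1,\dots,Y_p)$, with symmetric coefficient tensors. They agree as polynomials in $y$ when $Y_j=y^{\otimes j}$, so those coefficients agree. The identity therefore holds for all tensors. ∎

**Lemma 6** (A safe strategy). *Let $\lambda\ge\max\{\beta,\alpha D\}$. There is an $x^\circ\in\mathcal K$ with $\bar\Omega(x^\circ)\le C\epsilon^s$ such that, for every $y\in\mathcal K$,*

$$
|\bar\Psi(x^\circ,y)-S_0|\le\frac\lambda8\bar\Omega(y)+Cb+C\alpha\|\delta\|\Big(\frac{\alpha D}\lambda\Big)^{1/(s-1)}.
$$

*Proof.* Take $h$ from (2) and set $x_i^\circ=(h/r)^{\otimes i}$, or $x^\circ=0$ if $r=0$. Then $x_i^\circ[w]=h(w)^{\otimes i}$, and

$$
\bar\Omega(x^\circ)=p\|h\|_{\mathcal G}^s\le p(2\epsilon)^s.
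$$

Let $P_w$ be the Taylor polynomial of degree $m$ of $v\mapsto\phi(\theta,\hat g(w)+v,w)$ at zero. Write $\Phi_\nu=\partial^\nu\phi(\theta,g_0(W),W)$. The Hölder condition and Taylor's theorem give

$$
|\partial^\nu P_W(\Delta(W))-\Phi_\nu|\le\beta|\Delta(W)|^{s-\nu},\qquad0\le\nu\le m. \tag{4}
$$

By Assumption 1(d) and Lemma 5,

$$
\bar\Psi(x^\circ,y)=\mathbb EP_W(\Delta(W))+\sum_{\mathcal I}c_{ijk}\,\mathbb E\langle\partial^\nu P_W(\Delta(W)),T_{ijk}\rangle,
$$

where $\nu=i+j+k$ and

$$
T_{ijk}=(h-\Delta)(W)^{\otimes i}\otimes y_j[W]\otimes\Delta(W)^{\otimes k}.
$$

Define $u\ge\epsilon$ by $u^s=\epsilon^s+\bar\Omega(y)$. Then $\|y_j[W]\|_{L_{s/j}}\le u^j$ for $j\ge1$. Hölder's inequality gives

$$
\|T_{ijk}\|_{L_{s/\nu}}\le a^iu^j\epsilon^k.
$$

Replace each $\partial^\nu P_W(\Delta(W))$ by $\Phi_\nu$, including the term with $\nu=0$. By (4) and Hölder's inequality, each replacement costs at most

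$$
\beta\epsilon^{s-\nu}a^iu^j\epsilon^k\le\beta\epsilon^{s-j}u^j\le\beta\epsilon^{s-q}u^q.
$$

The resulting terms are of three kinds.

- For $\nu=0$, we obtain $\mathbb E\Phi_0=S_0$.

- Let $1\le\nu\le q$. Finite sums of elementary tensors are dense in $\mathcal H^{\otimes j}$, and evaluation is uniformly bounded. Hence $T_{ijk}$ is an $L_1$ limit of linear combinations of tensor products of $\nu$ functions in $\mathcal G$. Since $\Phi_\nu$ is bounded, Assumption 2 gives $\mathbb E\langle\Phi_\nu,T_{ijk}\rangle=0$ at $\theta=\theta_\star$. At a general $\theta$, its absolute value is therefore at most $\alpha\|\delta\|u^\nu$.

- Let $\nu>q$. The constraint $j+k\le q$ forces $i\ge1$, so $|\mathbb E\langle\Phi_\nu,T_{ijk}\rangle|\le\beta au^{\nu-1}$.

Altogether,

$$
|\bar\Psi(x^\circ,y)-S_0|\le C\Big(\beta\epsilon^{s-q}u^q+\alpha\|\delta\|\sum_{\nu=1}^qu^\nu+\beta a\sum_{\nu=q}^{m-1}u^\nu\Big).
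$$

For $t\ge0$, $1\le\nu<s$ and $c>0$, Young's inequality gives

$$
tu^\nu\le c\lambda u^s+C_c\lambda(t/\lambda)^{s/(s-\nu)}.
$$

Apply this to each summand, with $c$ small enough that the multiples of $u^s$ sum to at most $\lambda u^s/8$. In every application $t\le\lambda$, so the smallest $\nu$ dominates each sum. Since $\beta\le\lambda$, we obtain the bound

$$
\frac\lambda8\bar\Omega(y)+C\lambda\epsilon^s+C\lambda\Big(\frac{\beta a}\lambda\Big)^{s/(s-q)}+C\lambda\Big(\frac{\alpha\|\delta\|}\lambda\Big)^{s/(s-1)}.
$$

The claim follows from $\|\delta\|\le D$. ∎

**Lemma 7** (Average payoff). *Suppose that a fixed $x^\circ\in\mathcal K$ and a number $b_\circ\ge0$ satisfy*

$$
|\bar\Psi(x^\circ,y)-S_0|\le\frac\lambda8\bar\Omega(y)+b_\circ\qquad\text{for all }y\in\mathcal K. \tag{5}
$$

*Then*

$$
\|R\|_{L_2}\le C\Big(b_\circ+\lambda\bar\Omega(x^\circ)+\frac{\sigma_r}{\sqrt B}+\frac{\lambda r^s}B\Big). \tag{6}
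$$

*Proof.* If $r=0$, then $R=\mathbb EA_0-S_0$ and (5) gives the claim. Assume $r>0$.

*Gradient bounds.* Let $G_t=\sum_{k=1}^{2p}r^k|A_k(Z_t)|$, so that $\|G_t\|_{L_2}\le\sigma_r$. On $\mathcal K$ we have $|x_i[w]|\le r^i$. Consequently,

$$
|\Psi(x,y;Z_t)-A_0(Z_t)|+\|\nabla_x\Psi(x,y;Z_t)\|\le CG_t,\qquad0\le\Omega\le pr^s.
$$

Since $s/i>2$ for $i\le p$, we also have

$$
\|\nabla\Omega(x;w)\|^2\le s^2\sum_{i=1}^pr^{2i}|x_i[w]|^{2s/i-2}\le s^2r^s\,\Omega(x;w). \tag{7}
$$

*Regret of the minimizing player.* The function $f_t(x)=\Psi(x,y^{(t)};Z_t)+\lambda\Omega(x;W_t)$ is convex. Put $d_t=x^{(t)}-x^{(t+1)}$. Convexity and the optimality condition for the projection give

$$
f_t(x^{(t)})-f_t(x^\circ)\le\frac{\|x^{(t)}-x^\circ\|^2-\|x^{(t+1)}-x^\circ\|^2}{2\tau}+\langle\nabla f_t(x^{(t)}),d_t\rangle-\frac{\|d_t\|^2}{2\tau}.
$$

Split the gradient into its payoff part and its penalty part, and assign half of the last term to each.

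Because $\|d_t\|\le2\sqrt p$, the payoff part contributes at most $C\pi_t$, where $\pi_t=\min\{\tau G_t^2,G_t\}$. By (7) and the choice of $\tau$, the penalty part contributes at most

$$
\tau\lambda^2s^2r^s\,\Omega(x^{(t)};W_t)\le\frac\lambda2\Omega(x^{(t)};W_t).
$$

Averaging over $t$ yields

$$
\hat S_B+\frac\lambda{2B}\sum_t\Omega(x^{(t)};W_t)\le\frac1B\sum_t\Psi(x^\circ,y^{(t)};Z_t)+\frac\lambda B\sum_t\Omega(x^\circ;W_t)+\frac p{2\tau B}+\frac CB\sum_t\pi_t. \tag{8}
$$

*The right side of (8).* Let $Q_x=B^{-1}\sum_t\bar\Omega(x^{(t)})$, and define $Q_y$ in the same way. The iterate $y^{(t)}$ is determined by $Z_1,\dots,Z_{t-1}$. Hence

$$
\frac1B\sum_t\Psi(x^\circ,y^{(t)};Z_t)=N+\frac1B\sum_t\bar\Psi(x^\circ,y^{(t)})+\mathcal M,
$$

where $\mathcal M$ averages the conditionally centered versions of $\Psi(x^\circ,y^{(t)};Z_t)-A_0(Z_t)$. These are martingale differences, so $\|\mathcal M\|_{L_2}\le C\sigma_r/\sqrt B$. By (5), the middle term is at most $S_0+\lambda Q_y/8+b_\circ$.

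The other two sums have independent, identically distributed terms. Bounding their means and variances gives

$$
\Big\|\frac1B\sum_t\pi_t\Big\|_{L_2}\le\tau\sigma_r^2+\frac{\sigma_r}{\sqrt B}\le\frac{2\sigma_r}{\sqrt B},
$$

$$
\Big\|\frac1B\sum_t\Omega(x^\circ;W_t)\Big\|_{L_2}\le\bar\Omega(x^\circ)+\sqrt{\frac{pr^s\bar\Omega(x^\circ)}B}\le2\bar\Omega(x^\circ)+\frac{pr^s}B.
$$

Finally, $1/(\tau B)=\sigma_r/\sqrt B+2s^2\lambda r^s/B$.

*The left side of (8).* Put

$$
J=\sum_t\Big(\tfrac12\bar\Omega(x^{(t)})-\Omega(x^{(t)};W_t)\Big).
$$

For $z\in[0,1]$ we have $e^{-z}\le1-z/2\le e^{-z/2}$. Successive conditioning therefore gives $\mathbb E\exp(J/(pr^s))\le1$. It follows that $\|J_+\|_{L_2}\le\sqrt2\,pr^s$. By the definition of $J$,

$$
\frac1B\sum_t\Omega(x^{(t)};W_t)\ge\frac{Q_x}2-\frac{J_+}B.
$$

*Combining the players.* Substituting these bounds into (8) gives

$$
R+\frac\lambda4Q_x\le\frac\lambda8Q_y+\Lambda,
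$$

where $\Lambda\ge0$ has $L_2$ norm bounded by the right side of (6).

The payoff is symmetric and (5) is two-sided. The same argument for the maximizing player, with the same comparator $x^\circ$, therefore gives

$$
-R+\frac\lambda4Q_y\le\frac\lambda8Q_x+\Lambda',
$$

where $\Lambda'\ge0$ obeys the same bound.

Twice the first inequality plus the second gives $R\le2\Lambda+\Lambda'$. The first plus twice the second gives $-R\le\Lambda+2\Lambda'$. This proves (6). ∎

**Lemma 8** (One-step improvement). *Let $\eta\le\mu/(6(M\mu+\kappa_1))$, and suppose that*

$$
\mathbb E\|R\|^2\le\mathcal E+\mu^2\|\delta\|^2/6. \tag{9}
$$

*Then $\theta^+=\Pi_\Theta[\theta-\eta\hat S_B(\theta)]$ satisfies*

$$
\mathbb E\|\theta^+-\theta_\star\|^2\le\Big(1-\frac{\mu\eta}2\Big)\|\delta\|^2+\frac{3\eta}\mu\mathcal E+\frac{3\eta^2K_1}B.
$$

*Proof.* The projection is nonexpansive and $\mathbb EN=0$. Also, $2|\langle\delta,R\rangle|\le\frac\mu2\|\delta\|^2+\frac2\mu\|R\|^2$. Thus

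$$
\begin{aligned}
\mathbb E\|\theta^+-\theta_\star\|^2\le{}&\|\delta\|^2-2\eta\langle\delta,S_0\rangle+\frac{\eta\mu}2\|\delta\|^2+\frac{2\eta}\mu\mathbb E\|R\|^2\\
&+3\eta^2\Big(\|S_0\|^2+\frac{K_1+\kappa_1\|\delta\|^2}B+\mathbb E\|R\|^2\Big).
\end{aligned}
$$

By Assumption 1(a) and the bound on $\eta$,

$$
3\eta^2(\|S_0\|^2+\kappa_1\|\delta\|^2)\le3\eta^2(M+\kappa_1/\mu)\langle\delta,S_0\rangle\le\frac\eta2\langle\delta,S_0\rangle.
$$

Moreover, $3\eta^2\le\eta/\mu$ and $\langle\delta,S_0\rangle\ge\mu\|\delta\|^2$. Therefore

$$
\mathbb E\|\theta^+-\theta_\star\|^2\le(1-\mu\eta)\|\delta\|^2+\frac{3\eta}\mu\mathbb E\|R\|^2+\frac{3\eta^2K_1}B.
$$

Inserting (9) completes the proof. ∎

### C.3 Proof of Theorem 1

Apply Lemmas 6 and 7 to each coordinate and sum the squared bounds. This gives

$$
\mathbb E\|R\|^2\le\mathcal E_B+Cd\alpha^2\Big(\frac{\alpha D}\lambda\Big)^{2/(s-1)}\|\delta\|^2,\qquad
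\mathcal E_B=Cd\Big(b^2+\frac{\sigma_r^2}B+\frac{\lambda^2r^{2s}}{B^2}\Big).
$$

Since $\lambda\ge\lambda_0$, the coefficient of $\|\delta\|^2$ is at most $CC_0^{-2/(s-1)}\mu^2$. For large enough $C_0$, this is at most $\mu^2/6$, so (9) holds.

Every batch is independent of the preceding iterate. We may therefore apply Lemma 8 conditionally and iterate:

$$
\mathbb E\|\theta^{(T)}-\theta_\star\|^2\le\Big(1-\frac{\mu\eta}2\Big)^T\|\theta^{(0)}-\theta_\star\|^2+\sum_{t=1}^T\Big(1-\frac{\mu\eta}2\Big)^{T-t}\Big(\frac{3\eta}\mu\mathcal E_{B_t}+\frac{3\eta^2K_1}{B_t}\Big). \tag{10}
$$

For constant batches, the geometric sum is at most $2/(\mu\eta)$. This proves the theorem. ∎

### C.4 Proof of Corollary 2

Let $\varrho=1-\mu\eta/8$, and let $T$ be the number of completed batches. Then

$$
n<\sum_{t=1}^{T+1}B_t\le\frac{2\varrho^{-T-1}}{1-\varrho},\qquad\text{so}\qquad\varrho^T\le\frac{32}{\mu\eta n}.
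$$

For $j\in\{1,2\}$ we have $(1-\mu\eta/2)/\varrho^j\le1-\mu\eta/4$. Hence

$$
\sum_{t=1}^T(1-\mu\eta/2)^{T-t}B_t^{-j}\le\frac{4\varrho^{jT}}{\mu\eta}.
$$

Substituting into (10) gives

$$
\mathbb E\|\hat\theta_n-\theta_\star\|^2\le\frac{Cd\,b^2}{\mu^2}+C'\Big(\frac{1+\sigma_r^2}n+\frac{\lambda^2r^{2s}}{n^2}\Big), \tag{11}
$$

where $C'$ does not depend on $n,r,\lambda,\epsilon$ or $a$.

*Part 1.* Take $a=0$ and $\epsilon=\|\hat g-g_0\|_{\mathcal G}$. Then $b=\lambda_0\epsilon^s$.

*Part 2.* Condition (2) holds with $\bar\epsilon$ in place of $\epsilon$. The chosen weight satisfies $\beta a/\lambda\le\bar\epsilon^{\,s-q}$, so

$$
b\le2\lambda\bar\epsilon^{\,s}=2\lambda_0\bar\epsilon^{\,s}+2\beta a\bar\epsilon^{\,q}\lesssim\epsilon^s+a\epsilon^q+n^{-1/2}.
$$

Since $a\le\bar\epsilon\le1$ and $s-q-1\le q$, we also have $\lambda\le\lambda_0+\beta\sqrt n$. The last term of (11) is therefore $O(1/n)$.

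*Part 3.* Take $\epsilon=\|\hat g-g_0\|_{\mathcal G}$. By density, (2) holds with numbers $a_n\to0$ as the radius grows. Thus $b\to\lambda_0\epsilon^s$. The second term of (11) tends to zero because $r$ grows logarithmically. ∎

## D Convergence Proof for Non-Orthogonal Losses

We prove Theorem 3. Write $\Delta=(g_0-\hat g,\gamma_0-\hat\gamma)$, and choose $x^\circ\in\mathcal K$ with $x_1^\circ[w]=\Delta(w)$.

The weighted penalty $\Omega(x;w)=|x_1[w]|_\omega^3$ is convex. Because $|v|_\omega\le|v|$, it is at most $r^3$ and satisfies (7). These are the only properties of the penalty used in Lemma 7, so that lemma still applies. It remains to verify (5).

Let $P_W$ be the quadratic Taylor polynomial from the proof of Lemma 6. Direct expansion gives

$$
\bar\Psi(x^\circ,y)=\mathbb E\Big[P_W(\Delta(W))+\tfrac12\big\langle\partial P_W(\Delta(W)),\,y_1[W]-\Delta(W)\big\rangle\Big].
$$

Since $\phi$ is affine in $\gamma$, a third derivative vanishes if two of its directions are $\gamma$-directions. Splitting each direction into its two components leaves at most four nonzero terms. Hence

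$$
|\partial^3\phi[v,v',v'']|\le\frac{4\beta}\omega|v|_\omega|v'|_\omega|v''|_\omega.
$$

By Taylor's theorem and Young's inequality, replacing $P_W(\Delta(W))$ and $\partial P_W(\Delta(W))$ by $\Phi_0$ and $\Phi_1$ costs at most

$$
C\lambda\,\mathbb E\big[|\Delta(W)|_\omega^3+|\Delta(W)|_\omega^2\,|y_1[W]|_\omega\big]\le\frac\lambda8\bar\Omega(y)+C\lambda\bar\Omega(x^\circ).
$$

We have $\mathbb E\Phi_0=S_0$. Orthogonality and the bound $|y_1[W]-\Delta(W)|\le2r$ show that the term involving $\Phi_1$ is at most $\alpha r\|\delta\|$ in absolute value. Thus (5) holds with

$$
b_\circ=C\lambda\bar\Omega(x^\circ)+\alpha r\|\delta\|.
$$

Minkowski's inequality and the choice of $\omega$ give

$$
\lambda\bar\Omega(x^\circ)\le\frac\beta\omega(\epsilon_g+\omega\epsilon_\gamma)^3\le8\beta\,\bar\epsilon_g^{\,2}(\bar\epsilon_g+\epsilon_\gamma)=:b'.
$$

For small enough $c_0$, Lemma 7 now gives (9), with $b'$ in place of $b$ in $\mathcal E_B$. Hence (10) and (11) hold with $b'$. Finally, $\lambda\le2\beta\sqrt n$ and $b'\lesssim\epsilon_g^3+\epsilon_g^2\epsilon_\gamma+n^{-1}$, which proves the theorem. ∎

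## E Proofs of the Lower Bounds

We prove Theorem 4 by Le Cam's two-point method. Suppose that two priors are supported on problems with targets $\theta_1$ and $\theta_2$, respectively. If the induced laws of the sample are within total variation distance $1/2$, every estimator has worst-case risk at least $(\theta_1-\theta_2)^2/8$. To see this, integrate

$$
(\hat\theta-\theta_1)^2+(\hat\theta-\theta_2)^2\ge(\theta_1-\theta_2)^2/2
$$

against the minimum of the two laws.

It suffices to give one construction for each nonzero term, because the largest of three terms is at least a third of their sum. Throughout, $\Theta=[-1,1]$, the pilot is zero, $\mathcal H$ consists of the constant functions, and $r=2$.

**The term $n^{-1}$.** Take $\ell=\frac12(\theta-Z)^2+\frac12v^2$, with $g_0=0$ and $Z\sim\mathcal N(\pm1/(2\sqrt n),1)$. The targets differ by $n^{-1/2}$. The Kullback–Leibler divergence between the sample laws is $1/2$, so Pinsker's inequality bounds their total variation distance by $1/2$.

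**The term $\epsilon^{2s'}$, where $s'=\min\{s,2q+1\}$.** Let the nuisance be a scalar, and define

$$
f(v)=\epsilon^{s'}\int_0^{v/\epsilon}t^q(1-t)^q\,dt,\qquad
\ell=\frac12(\theta-f(v))^2+\frac{v^2}{2\sqrt n}-vZ.
$$

Let $g_0\in\{0,\epsilon\}$ and $Z\sim\mathcal N(g_0/\sqrt n,1)$. In each case, $(f(g_0),g_0)$ is the unique joint minimizer of the risk.

The oracle is $S=\theta-f(v)$. The derivatives of $f$ of orders $1,\dots,q$ vanish at both $0$ and $\epsilon$, so Assumption 2 holds. Condition (2) holds with $h=g_0$.

Suppose that $s\le2q+1$. On $[0,\epsilon]$ we then have $|f^{(k)}|\le C\epsilon^{s-k}\le C$ for $k\le m$, and

$$
|f^{(m)}(v)-f^{(m)}(v')|\le C\epsilon^{s-m-1}|v-v'|\le C|v-v'|^{s-m}.
$$

If $s\ge2q+1$, then $f(v)=\int_0^vt^q(\epsilon-t)^q\,dt$ is a polynomial with bounded coefficients. In both cases, Assumption 1 holds with $\mu=M=1$ and $\alpha=0$.

The targets differ by $\epsilon^{s'}(q!)^2/(2q+1)!$. The Kullback–Leibler divergence is $\epsilon^2/2\le1/2$, which gives the bound.

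**The term $a^2\epsilon^2$, for $q=1$.** Let $W$ be uniform on $\{1,\dots,n^2\}$, and let $X,Y\in\{-1,1\}$. For signs $\zeta$ and $\xi_1,\dots,\xi_{n^2}$, set

$$
\mathbb P(X=x,Y=y\mid W=w)=\frac14\Big(1+\xi_w\Big(\frac x2+\frac{\zeta\epsilon y}4\Big)\Big).
$$

Take $\ell=\frac12(\theta-f)^2$, where

$$
f(v;Z)=v_2(v_1X-Y)-\frac{av_1}4,\qquad g_0(w)=\Big(\frac{\zeta\epsilon}2,\frac{a\xi_w}2\Big).
$$

The conditional mean of $f$ is

$$
\frac{\xi_w}2\Big(v_1-\frac{\zeta\epsilon}2\Big)\Big(v_2-\frac{a\xi_w}2\Big)-\frac{\zeta a\epsilon}8.
$$

Thus the oracle is orthogonal, Assumption 1 holds with absolute constants, and $\theta_\star=-\zeta a\epsilon/8$. Condition (2) holds with $h=(\zeta\epsilon/2,0)$.

Draw the signs $\xi_w$ independently and uniformly. With probability at least $1/2$, the observed $W_1,\dots,W_n$ are distinct. Given distinct values, the pairs $(X_i,Y_i)$ are independent and uniform for either value of $\zeta$. The two mixtures are therefore within total variation distance $1/2$, and their targets differ by $a\epsilon/4$.

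**The setting of Theorem 3.** Take $q=1$, $s=3$ and $\epsilon=\epsilon_g$ in the first two constructions. Their nuisance Hessians are positive and $\gamma_0=0$. Their orthogonalized oracles satisfy the hypotheses of Theorem 3 with $\alpha=0$. This gives the terms $n^{-1}$ and $\epsilon_g^6$.

For the remaining term, let $t=c\,\epsilon_g\epsilon_\gamma$ for a small absolute constant $c>0$, and take the deterministic loss

$$
\ell=\frac12(\theta-tv)^2+\frac{v^3}3-\frac{\epsilon_gv^2}2.
$$

It is stationary at both $(0,0)$ and $(t\epsilon_g,\epsilon_g)$. At these points, the mixed derivative is $-t$ and the nuisance Hessian is $t^2\mp\epsilon_g$. Hence

$$
\gamma_0=\frac{-t}{t^2\mp\epsilon_g},\qquad|\gamma_0|\le2c\,\epsilon_\gamma.
$$

The orthogonalized oracle is

$$
S=(1+\gamma t)(\theta-tv)-\gamma v(v-\epsilon_g).
$$

It is a polynomial with bounded coefficients, and it is orthogonal in $(v,\gamma)$ at both points. Its slope in $\theta$ lies in $[1/2,3/2]$, and we may take $\alpha=t$.

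For small $c$, either stationary point may therefore serve as $(\theta_\star,g_0)$ in Theorem 3. The data do not distinguish them, and the targets differ by $c\,\epsilon_g^2\epsilon_\gamma$. ∎
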